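# POINTWISE NUMERICAL STABILITY OF THE CHEBYSHEV METHOD AND OF STATIONARY MULTISTEP METHODS FOR THE DISCRETE POISSON EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a sparse positive definite system, the limiting relative error of the Chebyshev method is $O(\zeta\kappa)$ in the Euclidean norm, where $\zeta$ is the unit roundoff and $\kappa$ the condition number. We ask whether this remains true in the maximum norm, and we answer the question for the standard discrete Poisson equation on a $d$-dimensional cube. Residuals are evaluated afresh at each iteration. Rounding errors are taken in the worst case of the standard model, to first order in $\zeta$.

The error of the Chebyshev method is of order $\zeta\kappa$ for $d\le2$, but of exact order $\zeta\kappa^{(d+2)/4}$ for $d\ge3$. Nesterov's two-step method has error $O(\zeta\kappa)$ for $d\le3$. For $d\ge4$, no stationary recurrence of bounded length combines this accuracy with a convergence factor $1-c/\sqrt\kappa$ on the spectral interval. A length of order $\log\log\kappa$ is necessary and sufficient.

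## 1. INTRODUCTION

Woźniakowski (1975) proved that the Chebyshev method for $Ax+g=0$ is numerically stable: the computed iterates approach the solution $\alpha$ to within $O(\zeta\kappa\|\alpha\|_2)$. For a difference equation with a fixed stencil, the constant does not depend on the number of unknowns. This matters, because that number is itself a power of $\kappa$.

Rounding errors are committed point by point, and one usually wants the solution to be accurate at every point. The discrete Laplacian has condition number of order $\kappa$ in the maximum norm as well. It is therefore natural to expect an error $O(\zeta\kappa\|\alpha\|_\infty)$ at each grid point, uniformly in the mesh. We call this *pointwise stability*. The Euclidean theorem gives only $O(\zeta\kappa^{1+d/4}\|\alpha\|_\infty)$. We show that the answer depends on the dimension, with one threshold for the Chebyshev method and another for all short stationary recurrences.

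Error propagation in the Chebyshev method and its stationary limit was also studied by Golub (1962), Golub and Overton (1988), and Gutknecht and Röllin (2002). For recent results on the sensitivity of accelerated methods, see Van Scoy and Lessard (2021), Mohammadi, Razaviyayn and Jovanović (2022), and Pasechnyuk-Vilensky and Takáč (2026). These works use inner product norms, in which the thresholds found here do not appear. Higham and Knight (1993) give componentwise bounds for one-step methods. We know of no earlier study of pointwise stability for accelerated methods.

The thresholds arise because an accelerated iteration behaves like a damped wave equation; see Berthier and Li (2022) for scaling limits on lattices. Difference schemes for wave equations are known to amplify the maximum norm (Brenner, Thomée and Wahlbin (1975)). The issue here is whether the accumulated amplification exceeds $\kappa$.

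Section 2 defines an amplification factor $\Gamma$ such that the worst limiting error is of order $\zeta\Gamma\|\alpha\|_\infty$.

In Section 3 we prove that on a cube the Chebyshev method with exact spectral bounds has
$$(1.1)\quad \Gamma\asymp\kappa\quad(d\le2),\qquad \Gamma\asymp\kappa^{(d+2)/4}\quad(d\ge3).$$
Thus it is pointwise stable for the five-point Laplacian and unstable for the seven-point Laplacian.

In Section 4 we prove that Nesterov's method is pointwise stable on a cube for $d\le3$.

Section 5 treats $d\ge4$. For fixed $m$, every stationary $m$-step method with convergence factor $1-c/\sqrt\kappa$ on the spectral interval loses a positive power of $\kappa$. Pointwise stability at this speed forces $m\ge c\log\log\kappa$.

In Section 6 we give a method that attains this order of $m$. It works in every dimension, on arbitrary grid domains, and with arbitrary uniformly elliptic nearest-neighbor coefficients.

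Two restrictions on the lower bounds should be kept in mind. They allow each operation any relative error of size at most $\zeta$, and we do not claim that rounding to nearest produces the worst errors. They also do not cover restarts or iterative refinement, which is a known way to stabilize a solver (Jankowski and Woźniakowski (1977)).

## 2. PERTURBED ITERATIONS ON A GRID

From now on $\|\cdot\|$ is the maximum norm, or the induced maximum row sum. Positive constants $c,C$ depend only on $d$ unless stated otherwise, and $\asymp$ means equality up to such constants.

Let $N\ge8$ and $\Omega_N=\{1,\dots,N-1\}^d$. For a function $x$ on $\Omega_N$, extended by zero, put
$$(2.1)\quad (Jx)(u)=\frac1{2d}\sum_{|v-u|=1}x(v),\qquad A=I-J.$$
The orthonormal eigenvectors of $J$ are $(2/N)^{d/2}\prod_i\sin(\pi l_iu_i/N)$, $l\in\Omega_N$. The eigenvalues are
$$\mu_l=\mu(\pi l/N),\qquad \mu(\omega)=\frac1d\sum_i\cos\omega_i .$$
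They are symmetric about zero, and $2|l|^2/(dN^2)\le1-\mu_l\le C|l|^2/N^2$. The extreme eigenvalues of $A$ and their ratio are
$$a=1-\cos\frac\pi N,\qquad b=1+\cos\frac\pi N,\qquad \kappa=\cot^2\frac{\pi}{2N}\asymp N^2 .$$
The maximum principle, applied to $d\,u_1(N-u_1)$, gives $1/a\le\|A^{-1}\|\le dN^2/4$. Hence $\|A\|\,\|A^{-1}\|\asymp\kappa$.

All methods below evaluate $r_k=Ax_k+g$ at each step. In the *perturbed method*, a vector $\eta_k$ is added to $r_k$ and a vector $\xi_k$ to the new iterate. With $e_k=x_k-\alpha$, define
$$(2.2)\quad \Gamma=\sup\Big\{\limsup_k\|e_k\|:\ \|\xi_k\|\le1,\ \|\eta_k\|\le1\text{ for all }k\Big\}.$$
A constant $\eta_k$ merely changes $g$, so every convergent method has
$$(2.3)\quad \Gamma\ge\|A^{-1}\|\ge c\kappa .$$
A family of methods, one for each $N$, is **pointwise stable** if $\Gamma\le K\kappa$ with $K$ independent of $N$.

**Lemma 2.1**

Consider the Chebyshev method (3.1), Algorithm 4.1 or Algorithm 6.1. Suppose each operation has relative error at most $\zeta$, and the coefficients have relative error $O(\zeta)$. Then, for a fixed problem and $\zeta\to0$,
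$$\limsup_k\|e_k\|\le C\zeta\Gamma\|\alpha\|+O(\zeta^2).$$
Conversely, for (2.1) with $\alpha=(1,\dots,1)$ and small $\zeta$, some admissible relative errors give $\limsup_k\|e_k\|\ge c\zeta\Gamma$.

**Proof**

Let $E_k$ be the distance of the stored vectors from their values at the solution. The evaluation of $r_k$ and the final addition to $x_k$ commit errors at most $C\zeta\|\alpha\|+O(\zeta E_k+\zeta^2)$. All other operations act on quantities that vanish at the solution, and commit errors $O(\zeta E_k+\zeta^2)$. In each of the three methods the response to a single perturbation decays geometrically, as shown below. Hence for small $\zeta$ the sequence $E_k$ is bounded and $\limsup E_k\le O(\zeta)(1+\limsup E_k)$. The terms $O(\zeta E_k)$ therefore contribute $O(\zeta^2)$.

For the converse, start at $\alpha$ and take any $\xi_k,\eta_k$ of norm at most $\zeta/4$. For small $\zeta$, all components of $Jx_k$ and of the unrounded $x_{k+1}$ exceed $1/4$. Relative errors at most $\zeta$ in these two vectors produce $\eta_k$ and $\xi_k$. ■

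For the Chebyshev method, coefficients of the required accuracy are supplied by Theorem 4.1 of Woźniakowski (1975).

**Lemma 2.2**

Let $e_k=o(1)+\sum_{j<k}G_{k,j}\xi_{k-1-j}$ with real matrices, where $\lim_kG_{k,j}=G_j$ and $\sum_j\sup_k\|G_{k,j}\|<\infty$. Then
$$\sup_{\|\xi_k\|\le1}\limsup_k\|e_k\|=\max_u\sum_j\sum_v|G_j(u,v)| .$$

**Proof**

The upper bound follows by dominated convergence. For the lower bound, fix a maximizing $u$. Take $\xi_{k-1-j}(v)=\operatorname{sign}G_j(u,v)$ on disjoint blocks of time, ending at indices $k-1$, whose lengths tend to infinity. ■

**Lemma 2.3**

Let $F$ be a polynomial. Then

(i) $\|F(J)\|$ is at most the sum of the moduli of the Fourier coefficients of $F(\mu(\omega))$;

(ii) $\|F(J)\|^2\le2^d\sum_l|F(\mu_l)|^2$.

**Proof**

Extend grid functions to be odd and $2N$-periodic in each variable. This preserves the norm and turns $F(J)$ into convolution with those Fourier coefficients, which proves (i). By the eigenvector formula, each row of $F(J)$ has squared Euclidean norm at most $(2/N)^d\sum_l|F(\mu_l)|^2$. The Cauchy–Schwarz inequality gives (ii). ■

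Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind. We write $n=k+1$ throughout.

**Lemma 2.4**

Let $l\in\Omega_N$, $1-5N^{-2}\le\nu\le1$, $0\le y\le\nu$ and $1-y^2\ge|l|^2/(dN^2)$. Then
$$(2.4)\quad |U_k(y/\nu)|\le C\,\frac{n+N}{|l|},$$
$$(2.5)\quad |U_k(y/\nu)-U_k(y)|\le C\,\frac{n(1+n^2/N^2)}{|l|^2}.$$

**Proof**

On $[-1,1]$ we have
$$|U_k(x)|\le\min\{n,(1-x^2)^{-1/2}\},\qquad |U_k'(x)|\le\min\{n^3,\,2n/(1-x^2)\}.$$
The interval $[y,y/\nu]$ has length $O(N^{-2})$. If $|l|$ exceeds a suitable constant, then $1-x^2\ge c|l|^2/N^2$ on this interval, and we use the second bound in each minimum. Otherwise we use the first. ■

## 3. POINTWISE STABILITY OF THE CHEBYSHEV METHOD

For $a\le a'\le1$, the Chebyshev method $T[a',b]$ is
$$(3.1)\quad x_{k+1}=x_k+\{p_{k-1}(x_k-x_{k-1})-r_k\}/q_k .$$
Here $p_{-1}=0$, $q_0=(a'+b)/2$, and for $k\ge1$
$$p_{k-1}=\frac{b-a'}4\,\frac{t_{k-1}}{t_k},\qquad q_k=\frac{b-a'}4\,\frac{t_{k+1}}{t_k},\qquad t_k=\cosh k\tau,\qquad \cosh\tau=\frac{b+a'}{b-a'} .$$
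We have $\tau\asymp\sqrt{a'}$ and $1/2\le q_k\le3/2$. The perturbation $\eta_k$ acts exactly like $\xi_k=-\eta_k/q_k$. Hence either kind of perturbation alone determines the order of $\Gamma$, and we set $\eta_k=0$.

Put
$$P=\frac{(b+a')I-2A}{b-a'}=\frac{(a'-a)I+2J}{b-a'} .$$
Then $t_1e_1=Pe_0+t_1\xi_0$, and $t_{k+1}e_{k+1}=2Pt_ke_k-t_{k-1}e_{k-1}+t_{k+1}\xi_k$ for $k\ge1$. This gives the classical formula
$$e_k=\frac{T_k(P)}{t_k}e_0+\sum_{j<k}\frac{t_{k-j}}{t_k}U_j(P)\xi_{k-1-j}.$$
The spectrum of $P$ lies in $[-1,\cosh\tau)$. The ratio $t_{k-j}/t_k$ is at most $2e^{-j\tau}$ and tends to $e^{-j\tau}$. By Lemma 2.2,
$$(3.2)\quad \Gamma\asymp\max_u\sum_{k\ge0}e^{-k\tau}\sum_v|U_k(P)(u,v)| .$$

**Lemma 3.1**

If $d\le2$, then $\|U_k(J)\|\le k+1$.

**Proof**

The Fourier coefficients of $U_k(\mu(\omega))$ add up to $U_k(1)=k+1$. By Lemma 2.3(i), it suffices to show that they are nonnegative. For $d=1$ this follows from $U_k(\cos\omega)=\sum_{j=0}^ke^{i(k-2j)\omega}$.

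For $d=2$, write $\mu=\cos\phi\cos\psi$ with $\phi=(\omega_1+\omega_2)/2$ and $\psi=(\omega_1-\omega_2)/2$. Let $D(\phi)=\operatorname{diag}(e^{i\phi},e^{-i\phi})$ and let $R$ be the plane rotation by $\pi/4$. The matrix $D(\phi)RD(\psi)R^{-1}\in SU(2)$ has trace $2\mu$.

Let $\Pi$ be the irreducible unitary representation of $SU(2)$ of dimension $k+1$. In a suitable orthonormal basis $\Pi(D(\phi))=\operatorname{diag}(e^{i(k-2j)\phi})_{j=0}^k$, so $\operatorname{tr}\Pi(M)=U_k(\frac12\operatorname{tr}M)$. Therefore
$$U_k(\mu(\omega))=\sum_{j,j'=0}^k|\Pi(R)_{jj'}|^2\,e^{i\{(k-j-j')\omega_1+(j'-j)\omega_2\}}.\qquad■$$

The positivity for $d=2$ is known in another setting. These coefficients are creation rates for domino tilings of the Aztec diamond; see Cohn, Elkies and Propp (1996). The next lemma uses the duality argument familiar from the theory of difference schemes.

**Lemma 3.2**

If $d\ge3$, the method $T[a',b]$ has $\Gamma\ge c\,(a')^{-(d+2)/4}$.

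**Proof**

By (2.3) we may assume that $a'$ is smaller than any fixed constant. Let $u$ have all coordinates $\lfloor N/2\rfloor$, and let
$$(3.3)\quad \frac1{8\sqrt{a'}}\le k\le\frac1{4\sqrt{a'}} .$$
Then $k\le N/4$, so walks of length $k$ from $u$ do not reach the boundary. Thus the numbers $V(v)=U_k(P)(u,u+v)$ satisfy
$$\sum_vV(v)e^{iv\cdot\omega}=U_k(p(\omega)),\qquad p=\frac{a'-a+2\mu}{b-a'} .$$
As $a'\to0$, the function $p$ tends to $\mu$ with all derivatives.

At $\omega^*=(\pi,0,\dots,0)$ the function $\mu$ has a nondegenerate critical point, with value $(d-2)/d\in(-1,1)$. Hence on a fixed small neighborhood of $\omega^*$, the phase $\theta=\arccos p$ has bounded derivatives and a uniformly nonsingular Hessian. Fix a smooth $\chi\ge0$, $\chi\ne0$, supported there, and put
$$h(v)=\int\chi(\omega)\sin\theta(\omega)\,\sin(n\theta(\omega))\,e^{iv\cdot\omega}\,d\omega .$$
For such a phase and a smooth amplitude, the integral against $e^{i(\pm n\theta+v\cdot\omega)}$ is $O(n^{-d/2})$ uniformly in $v\in\mathbb R^d$ (Stein (1993), Chapter VIII). So $|h(v)|\le Cn^{-d/2}$. By the same estimate,
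$$\sum_vV(v)h(v)=\int\chi\sin^2(n\theta)\,d\omega=\tfrac12\int\chi\,d\omega+O(n^{-d/2})\ge c .$$
It follows that $\sum_v|V(v)|\ge cn^{d/2}$. In the range (3.3) we have $e^{-k\tau}\ge c$, and summation in (3.2) completes the proof. ■

**Theorem 3.1**

For the matrix (2.1), the Chebyshev method $T[a,b]$ has $\Gamma\asymp\kappa$ if $d\le2$, and $\Gamma\asymp\kappa^{(d+2)/4}$ if $d\ge3$. In particular, it is pointwise stable if and only if $d\le2$.

**Proof**

The lower bounds are (2.3) and Lemma 3.2. For the upper bounds, note that $\tau\asymp1/N$ and $P=J/\nu$ with $\nu=\cos(\pi/N)$. We apply Lemma 2.4 with $y=\mu_l\ge0$. The negative eigenvalues are covered by symmetry.

If $d\le2$, then $\sum_l|l|^{-4}\le C$. Lemma 3.1, Lemma 2.3(ii) and (2.5) give
$$\|U_k(P)\|\le\|U_k(J)\|+\|U_k(P)-U_k(J)\|\le Cn(1+n^2/N^2).$$
By (3.2), $\Gamma\le CN^2$.

If $d\ge3$, then $\sum_l|l|^{-2}\le CN^{d-2}$. Lemma 2.3(ii) and (2.4) give $\|U_k(P)\|\le C(n+N)N^{(d-2)/2}$. By (3.2), $\Gamma\le CN^{(d+2)/2}$. ■

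Since $\xi_k$ alone produces the instability, exact evaluation of the residuals does not remove it. Since $\eta_k$ alone produces it too, neither does an algebraic rearrangement of (3.1) that uses the same residuals. Raising the lower end of the interval can help only at a large cost in speed.

**Corollary 3.1**

Let $d\ge3$ and $a\le a'=a'(N)\le1$. If $T[a',b]$ is pointwise stable, then for large $N$ its convergence factor is at least $1-C\kappa^{-d/(d+2)}$. Here $C$ also depends on the stability constant.

**Proof**

Lemma 3.2 gives $a'\ge c\kappa^{-4/(d+2)}$, which exceeds $2a$ for large $N$. The convergence factor at the eigenvalue $a$ is $e^{\tau'-\tau}$, where $\cosh\tau'=\cosh\tau-2a/(b-a')$. Since $\sinh\tau'\ge c\sqrt{a'}$, we get $\tau-\tau'\le Ca/\sqrt{a'}\le C\kappa^{-d/(d+2)}$. ■

We can also locate the transition between the Euclidean and maximum norms. Let $\Gamma_p$ be (2.2) with the $\ell^p$ norm.

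**Corollary 3.2**

Let $d\ge3$ and $2\le p\le\infty$. The method $T[a,b]$ has $\Gamma_p=O(\kappa)$ if and only if $p\le p^*=2d/(d-2)$.

**Proof**

Comparison of norms gives $\Gamma_p\ge N^{-d/p}\Gamma\ge cN^{1+d/2-d/p}$, which proves necessity.

For sufficiency we use the discrete Sobolev inequality $\|x\|_{p^*}^2\le C(Ax,x)$. If $x$ is spanned by eigenvectors with $\mu_l\ge0$, this inequality and (2.4) give
$$\|U_k(P)x\|_{p^*}\le C(1+n/N)\|x\|_2 .$$
Multiplication by $(-1)^{u_1+\dots+u_d}$ conjugates $J$ to $-J$, so the bound holds for all $x$. As $\|x\|_2\le N\|x\|_{p^*}$, we get $\|U_k(P)\|_{p^*}\le C(n+N)$. Interpolate with $\|U_k(P)\|_2\le n$ and sum against $e^{-k\tau}$. ■

## 4. A STABLE TWO-STEP METHOD IN THREE DIMENSIONS

A **stationary $m$-step method** is a recurrence
$$(4.1)\quad \sum_{j=0}^m\rho_jx_{k+j}+\sum_{j=0}^{m-1}\sigma_jr_{k+j}=0,\qquad \rho_m=1,\quad \sum_j\rho_j=0 .$$
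Its real coefficients may depend on $N$ but not on $k$. Put $\rho(z)=\sum\rho_jz^j$ and $\sigma(z)=\sum\sigma_jz^j$. A family of such methods is **accelerated** if, for some $c_0>0$ independent of $N$,
$$(4.2)\quad \rho(z)+\lambda\sigma(z)\ne0\qquad\text{for }|z|>1-c_0/\sqrt\kappa,\quad \lambda\in[a,b].$$
One-step methods are not accelerated, since their convergence factor is at least $(\kappa-1)/(\kappa+1)$.

The following is the constant step method of Nesterov (2004), written for the points at which residuals are evaluated.

**Algorithm 4.1**

Let $h=\sin(\pi/2N)$, $\beta=(1-h)/(1+h)$, $x_{-1}=x_0$ and $r_{-1}=r_0$. For $k=0,1,\dots$
$$r_k:=Ax_k+g;$$
$$x_{k+1}:=x_k+\big\{\beta(x_k-x_{k-1})-\tfrac12\big((1+\beta)r_k-\beta r_{k-1}\big)\big\}.$$

Unlike the Chebyshev method, it damps short waves quickly. The remaining long waves can be compared with the fundamental solution of the wave equation, which is a nonnegative measure for $d\le3$.

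**Lemma 4.1**

Let $d\le3$, $S=(I+J)/2$ and $F_k(s)=s^{k/2}U_k(\sqrt s)$, a polynomial of degree $k$. Then $\|F_k(S)\|\le n+Cn^{d/4}$.

**Proof**

For $\omega\in[-\pi,\pi]^d$ write $s=(1+\mu)/2=\cos^2\theta$ with $0\le\theta\le\pi/2$. Then $\sin^2\theta=d^{-1}\sum_i\sin^2(\omega_i/2)$. With $\theta_0=|\omega|/(2\sqrt d)$ we have
$$\theta\asymp|\omega|,\qquad \theta=\theta_0+O(|\omega|^3),\qquad s\le e^{-c|\omega|^2}.$$
The derivative of $t\mapsto\sin(nt)/t$ has modulus at most $2n/t$. Hence
$$(4.3)\quad U_k(\sqrt s)=\frac{\sin n\theta}{\sin\theta}=\frac{\sin n\theta_0}{\theta_0}+O(n|\omega|^2).$$

Let $Z$ consist of the first $d$ coordinates of a uniform random point on the sphere of radius $n/(2\sqrt d)$ in $\mathbb R^3$. Then $\mathbb Ee^{i\omega\cdot Z}=\sin(n\theta_0)/(n\theta_0)$. Round each coordinate of $Z$ at random to an adjacent integer, obtaining $Y\in\mathbb Z^d$ with $\mathbb E(Y\mid Z)=Z$. Taylor's formula gives
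$$(4.4)\quad |\mathbb Ee^{i\omega\cdot Y}-\mathbb Ee^{i\omega\cdot Z}|\le C|\omega|^2 .$$

Let $V$ and $W$ be the sequences of Fourier coefficients of $F_k(s)$ and of $n\,s^{\lfloor k/2\rfloor}\,\mathbb Ee^{i\omega\cdot Y}$. Then $W\ge0$. By (4.3), (4.4) and $1-\sqrt s=O(|\omega|^2)$, the two functions differ by at most $Cn|\omega|^2e^{-cn|\omega|^2}$. Parseval's identity gives $\|V-W\|_2\le Cn^{-d/4}$.

The negative part $V^-$ is bounded by $|V-W|$ and is supported on at most $(2k+1)^d$ points. So $\sum V^-\le Cn^{d/4}$. Since $\sum V=F_k(1)=n$, we obtain $\sum|V|\le n+Cn^{d/4}$. Now apply Lemma 2.3(i). ■

**Theorem 4.1**

For the matrix (2.1) with $d\le3$, Algorithm 4.1 is accelerated and pointwise stable.

**Proof**

The perturbed errors satisfy
$$e_{k+1}=(1+\beta)Se_k-\beta Se_{k-1}+\tilde\xi_k,\qquad \|\tilde\xi_k\|\le5/2 .$$
Put $\nu=2\sqrt\beta/(1+\beta)=\cos(\pi/2N)$. For $\lambda\in[a,b]$ we have $0\le s=1-\lambda/2\le\nu^2$. The roots of $z^2-(1+\beta)sz+\beta s$ then have modulus $\sqrt{\beta s}\le1-h$, which proves (4.2).

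The response to a single perturbation is $G_k=(\beta S)^{k/2}U_k(\sqrt S/\nu)$. Apply (2.5) with $y^2=(1+\mu_l)/2$. Since $\sum_l|l|^{-4}\le C$ for $d\le3$, Lemma 2.3(ii) gives
$$\|\beta^{-k/2}G_k-F_k(S)\|\le Cn(1+n^2/N^2).$$
By Lemma 4.1, $\Gamma\le C\sum_k\beta^{k/2}n(1+n^2/N^2)\le CN^2$. ■

## 5. INSTABILITY OF SHORT RECURRENCES IN FOUR OR MORE DIMENSIONS

For $d\ge4$, the maximum norm of $(A-wI)^{-1}$ can be much larger than $\kappa$ even when the distance from $w$ to the spectrum is much larger than $a$. We first exhibit such points $w$. We then show that a short accelerated recurrence cannot avoid all of them.

**Lemma 5.1**

Let $d\ge4$ and $C_0\ge1$. There are $X_*$ and $C$, depending on $d$ and $C_0$, with the following property. If $X_*\le X\le N^{1/25}$ and
$$(5.1)\quad C_0^{-1}\le|w|N^2X^{-24}\le C_0,\qquad |\arg w|\le C_0X^{-10},$$
then some complex grid function $x\ne0$ satisfies $\|(A-wI)x\|\le C\|x\|/(XN^2)$.

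**Proof**

Define $f$ by $f^2=2dw-2(d-4)a$ and $\operatorname{Re}f>0$, and put $L=X^{10}/|f|$. For large $X_*$ we have
$$|f|\asymp X^{12}/N,\qquad |\operatorname{Im}f|\le C/L,\qquad L\le N/4 .$$

For $y\in\mathbb R^4$, let $B(y)$ be the mean of $e^{if\,e\cdot y}$ over unit vectors $e$. Then $B(0)=1$ and $\Delta B=-f^2B$. On $|y|\le L$ the derivatives of $B$ of order $j$ are $O(|f|^j)$.

In terms of Bessel functions, $B(y)=2\mathcal J_1(f|y|)/(f|y|)$. Recall that $(\mathcal J_1(z)/z)'=-\mathcal J_2(z)/z$, and that $|\mathcal J_j(z)|\le C|z|^{-1/2}e^{|\operatorname{Im}z|}$ for $j=1,2$. Therefore
$$|B|\le CX^{-15},\qquad |\nabla B|\le C|f|X^{-15}\qquad\text{for }L/2\le|y|\le L .$$

Let $\psi(y)=B(y)\chi(y/L)$, where $\chi$ is smooth, equals $1$ for $|y|\le1/2$, and vanishes for $|y|\ge1$. Then
$$|(\Delta+f^2)\psi|\le CX^{-15}(|f|/L+L^{-2})\le C|f|^2X^{-25}.$$
The fourth derivatives of $\psi$ are $O(|f|^4)$. Let $\Delta_1$ be the sum of the four central second differences with unit step. Since $X^{49}\le N^2$,
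$$|(\Delta_1+f^2)\psi|\le C(|f|^2X^{-25}+|f|^4)\le C/(XN^2).$$

Finally put $y_i=u_i-\lfloor N/2\rfloor$ for $i\le4$, and $x(u)=\psi(y)\prod_{i>4}\sin(\pi u_i/N)$. This function vanishes on the boundary, and $\|x\|\ge c$. By the choice of $f$,
$$(A-wI)x=-\frac1{2d}\{(\Delta_1+f^2)\psi\}\prod_{i>4}\sin(\pi u_i/N).\qquad■$$

**Theorem 5.1**

Let $d\ge4$. Every stationary $m$-step method that satisfies (4.2) has, for the matrix (2.1),
$$(5.2)\quad \Gamma\ge\frac cm\,\kappa^{1+\varepsilon_m},\qquad \varepsilon_m=\frac{23^{-2m}}{50}.$$
Here $c$ depends only on $d$ and $c_0$. The bound holds even if only the residuals are perturbed.

The conformal map in the proof comes from the gain margin problem of control theory. Ugrinovskii, Petersen and Shames (2023) and Wu, Chen, Jovanović and Georgiou (2024) used that problem to bound convergence rates.

**Proof**

We may assume $c_0\le1/2$. Constants in this proof may depend on $c_0$. Put $\varphi=\rho/\sigma$ and $R=1-c_0/\sqrt\kappa$. By (4.2), $\sigma(1)\ne0$, and $\varphi$ omits $[-b,-a]$ on $|z|>R$. Also $\varphi(1)=0$ and $\varphi(\infty)=\infty$.

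The response matrices $G_j$ for the perturbations $\eta_k$ satisfy $\sum_jG_jz^{-j-1}=-(A+\varphi(z)I)^{-1}$. By Lemma 2.2,
$$(5.3)\quad \Gamma\ge\|(A+\varphi(z)I)^{-1}\|\qquad\text{for }|z|\ge1 .$$

The substitution $z=R(1+s)/(1-s)$ maps $\operatorname{Re}s>0$ onto $|z|>R$, including $\infty$. The point $z=1$ corresponds to $s_0=(1-R)/(1+R)$, and $c_0/(2\sqrt\kappa)\le s_0\le1/N$. Define
$$H(s)=\frac{\varphi(z)+a}{\varphi(z)+b}.$$
This is a real rational function of degree at most $m$, with $H(1)=1$ and $H(s_0)=1/\kappa$. On the right half-plane it omits $(-\infty,0]$ and $\infty$. Hence $\sqrt H$ maps that half-plane into itself and is positive on the positive axis. The Schwarz–Pick lemma gives $|\log H(s)-\log H(s')|\le2|\log s-\log s'|$ for $s,s'>0$. Taking $s'=1$ and $s'=s_0$, we obtain
$$(5.4)\quad s^2\le H(s)\le4s^2/c_0^2\qquad\text{for }s_0\le s\le1 .$$

Let $X_0=N^{2\varepsilon_m}$ and $X_{j+1}=X_j^{23}$. Then $X_0\ge\kappa^{\varepsilon_m}$ and $X_{2m}=N^{1/25}$. If $X_0<C_1m$, where $C_1$ is a large constant, (5.2) follows from (2.3). So assume $X_0\ge C_1m$.

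The function $H$ has at most $2m$ zeros and poles. Hence one of the $2m+1$ annuli $X_j/N<|s|<X_{j+1}/N$, $0\le j\le2m$, contains none. For this $j$ put $X=X_j$ and $t=X^{12}/N$. Factor
$$H(s)=h\,s^{\ell}\prod_{|s_i|\le X/N}(1-s_i/s)^{\pm1}\prod_{|s_i|\ge X^{23}/N}(1-s/s_i)^{\pm1},$$
with $h$ real and $\ell$ an integer. The two products together equal $1+O(mX^{-11})$ on $|s|=t$, and $1+O(mX^{-10})$ at $s=tX$. Both $t$ and $tX$ lie in $[s_0,1]$, so (5.4) gives $X^{\ell-2}\asymp1$. For large $C_1$ this forces $\ell=2$. Then (5.4) shows that $h>0$ and $h\asymp1$.

Choose $s$ with $|s|=t$ and $\operatorname{Re}s=2s_0$. The inequality $|z|\ge1$ is equivalent to $\operatorname{Re}s/(1+|s|^2)\ge s_0/(1+s_0^2)$, so it holds at this point. Since $s^2=-t^2(1+O(X^{-12}))$ and $m\le X$,
$$H(s)=-ht^2\big(1+O(X^{-10})\big).$$
Moreover $a/t^2=O(X^{-24})$ and $t^2\le X^{-26}$. Thus
$$w:=-\varphi(z)=\frac{a-bH}{1-H}=bht^2\big(1+O(X^{-10})\big).$$
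This $w$ satisfies (5.1) with $C_0$ depending only on $c_0$. Take $C_1\ge X_*$. Then Lemma 5.1 and (5.3) give $\Gamma\ge cXN^2\ge cX_0\kappa$, which proves (5.2). ■

We have not tried to optimize $\varepsilon_m$. Only its exponential dependence on $m$ is needed below.

## 6. A STABLE METHOD IN EVERY DIMENSION

In this section $\Omega$ is any finite subset of $\mathbb Z^d$, and
$$(6.1)\quad (Ax)(u)=\sum_{|v-u|=1}a_{uv}\{x(u)-x(v)\},\qquad \frac1{2d\Lambda}\le a_{uv}=a_{vu}\le\frac1{2d},$$
with $x=0$ outside $\Omega$. Thus $1/\Lambda\le\|A\|\le2$. Constants may depend on $d$ and $\Lambda$, but not on $\Omega$.

The method below keeps several directions with different damping factors, as in the aggregated momentum of Lucas, Sun, Zemel and Grosse (2019). Pointwise stability comes from the choice of the factors and weights.

**Algorithm 6.1**

Given $0<\bar a\le1/\|A^{-1}\|$, put
$$\gamma_0=\frac{\sqrt{\bar a}}{16},\qquad \epsilon=\frac1{2d+4},\qquad \gamma_j=\gamma_0\,2^{(1+\epsilon)^j-1},\qquad \beta_j=1-\gamma_j .$$
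Let $M$ be the largest index with $\gamma_M\le1$. Start with $y^0=\dots=y^M=0$. For $k=0,1,\dots$
$$r_k:=Ax_k+g;$$
$$y^j:=\beta_jy^j-2^{-j-3}r_k,\qquad j=0,\dots,M;$$
$$x_{k+1}:=x_k+(y^0+\dots+y^M).$$

We need one published estimate. The matrix $S=I-A/2$ is a principal submatrix of the transition matrix of a symmetric, uniformly elliptic, nearest-neighbor walk on $\mathbb Z^d$ with holding probability at least $1/2$. The Gaussian upper bound for such walks (Hebisch and Saloff-Coste (1993), Delmotte (1999)) gives
$$(6.2)\quad 0\le S^k(u,v)\le Cn^{-d/2}\exp\{-|u-v|^2/(Cn)\}.$$
Resolvent bounds of the following type are a standard consequence. We give a proof using the exponential weights of Combes and Thomas (1973).

**Lemma 6.1**

If $0<|w|\le4$ and $\vartheta=\pi-|\arg w|>0$, then $\|(A+wI)^{-1}\|\le C|w|^{-1}\vartheta^{-1-d/2}$.

**Proof**

Let $t=|w|$ and $B=(A+tI)^{-1}$. By the maximum principle, $\|B\|\le1/t$. The resolvent identity gives
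$$(A+wI)^{-1}=\sum_{j<d}(t-w)^jB^{j+1}+(t-w)^d(A+wI)^{-1}B^d .$$
The sum is $O(1/t)$. The last matrix is symmetric, so it suffices to bound the $\ell^1$ norm of each of its columns. Fix $u$ and let $\delta_u$ be the corresponding unit vector. Put $D=\operatorname{diag}(e^{\varepsilon|v-u|})$, where $\varepsilon=c_1\vartheta\sqrt t$ and $c_1$ is small.

By (6.2), $\|DS^k\delta_u\|_2\le Cn^{-d/4}e^{C\varepsilon^2n}$. Also
$$B^d=(2+t)^{-d}\sum_k\binom{k+d-1}{d-1}(1+t/2)^{-k}S^k,$$
and $(1+t/2)^{-k}\le e^{-tk/4}$. For small $c_1$ it follows that
$$(6.3)\quad \|D(tB)^d\delta_u\|_2\le Ct^d\sum_{n\ge1}n^{3d/4-1}e^{-tn/8}\le Ct^{d/4}.$$

The nonzero entries of $DAD^{-1}-A$ are $-a_{vv'}(b_{vv'}+O(\varepsilon^2))$, where $b_{vv'}=-b_{v'v}$ and $|b_{vv'}|\le\varepsilon$. Let $\|x\|_2=1$ and
$$E=(Ax,x)=\sum_{\text{edges}}a_{vv'}|x(v)-x(v')|^2 .$$
Pair the two entries belonging to each edge, and use
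$$|x(v')\overline{x(v)}-x(v)\overline{x(v')}|\le2|x(v)|\,|x(v)-x(v')| .$$
This gives $|((DAD^{-1}-A)x,x)|\le C(\varepsilon\sqrt E+\varepsilon^2)$. On the other hand, $|E+w|\ge(E+t)\sin(\vartheta/2)$. For small $c_1$ we conclude that $|((DAD^{-1}+wI)x,x)|\ge c\vartheta t$, and hence
$$(6.4)\quad \|D(A+wI)^{-1}D^{-1}\|_2\le C/(\vartheta t).$$

Finally, $\|x\|_1\le C\varepsilon^{-d/2}\|Dx\|_2$ for every $x$. Together with (6.3) and (6.4), this bounds the column by $C\varepsilon^{-d/2}(\vartheta t)^{-1}t^{d/4}$, as required. ■

**Theorem 6.1**

Algorithm 6.1 realizes a stationary $(M+2)$-step method with $M\le C\log\log(16/\bar a)$. For every $\lambda\in[\bar a,2]$ its characteristic roots have modulus less than $1-\sqrt{\bar a}/64$. For every matrix (6.1) it has $\Gamma\le C/\bar a$.

**Proof**

Note that $\bar a\le\lambda_{\min}(A)\le1$. The bound on $M$ follows from $(1+\epsilon)^M\le1+\log_2(1/\gamma_0)$. Eliminating the $y^j$ gives (4.1) with $\rho(z)=(z-1)\prod_j(z-\beta_j)$ and
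$$\frac{\sigma}{\rho}=\frac1\varphi=\sum_{j=0}^M\frac{2^{-j-3}}{\varphi_j},\qquad \varphi_j(z)=\frac{(z-1)(z-\beta_j)}z .$$
The responses of $e_k$ to $\eta$ and to $\xi$ have the generating functions
$$(6.5)\quad -(A+\varphi I)^{-1}\qquad\text{and}\qquad \frac{\varphi}{z-1}(A+\varphi I)^{-1}.$$
Their poles are characteristic roots.

Let $R=1-\gamma_0/4$ and $|z|\ge R$. Then $|z|^2-\beta_j\ge\gamma_j/2$, and
$$(6.6)\quad \operatorname{Im}\varphi_j=(1-\beta_j/|z|^2)\operatorname{Im}z .$$
The point $z=1$ is not a root, since $\sigma(1)>0$. Any other root with $|z|\ge R$ would satisfy $1/\varphi(z)=-1/\lambda\in[-1/\bar a,-1/2]$. This is impossible:

(i) for nonreal $z$, (6.6) shows that $1/\varphi$ is nonreal;

(ii) for $z>1$ it is positive;

(iii) for $R\le z<1$ all $\varphi_j$ are negative and $|\varphi_0|\le\gamma_0^2/2$, so $|1/\varphi|\ge64/\bar a$;

(iv) for $\operatorname{Re}z\le0$ all $|\varphi_j|\ge1$, so $|1/\varphi|\le1/4$.

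This proves the statement about the roots.

Now let $z=Re^{i\omega}$, where by symmetry $0\le\omega\le\pi$, and put $X=1+\omega/\gamma_0$. We have
$$(6.7)\quad |z-1|\asymp\gamma_0X,\qquad |\varphi_j|\asymp(\gamma_0+\omega)(\gamma_j+\omega),\qquad |\varphi|\ge c(\gamma_0X)^2 .$$
We claim that
$$(6.8)\quad \|\varphi\,(A+\varphi I)^{-1}\|\le CX^{1/2}.$$

*Case I.* Let $|\varphi|\ge4$. Then (6.8) follows from $\|A\|\le2$. By (iv), this covers $\omega\ge\pi/2$.

*Case II.* Let $\omega\le\gamma_0$. Then $\operatorname{Re}(z-\beta_j)\ge\gamma_0/2$ for all $j$, and $|z-\beta_0|\le2\gamma_0$. Hence
$$\operatorname{Re}\sum_j\frac{2^{-j-3}}{z-\beta_j}\ge\frac1{64\gamma_0}.$$
Since $|z-1|/|z|\le2\gamma_0$, we get $|\varphi|\le128\gamma_0^2=\bar a/2$. Now (6.8) follows from $\|A^{-1}\|\le1/\bar a$.

*Case III.* Let $\gamma_0\le\omega\le\pi/2$ and $|\varphi|\le4$. Take the largest $j\le M$ with $\gamma_j\le\omega$. Then
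$$\omega\le2\gamma_{j+1},\qquad \gamma_{j+1}/\gamma_j=(2\gamma_j/\gamma_0)^\epsilon\le CX^\epsilon,\qquad 2^j\le C(\gamma_j/\gamma_0)^\epsilon\le CX^\epsilon .$$
By (6.6), the imaginary parts of all terms of $1/\varphi$ have the same sign. Keeping only the $j$th term gives $|\operatorname{Im}(1/\varphi)|\ge c\,2^{-j}\gamma_j/\omega^3$. By (6.7), $|1/\varphi|\le C/\omega^2$. Consequently
$$\pi-|\arg\varphi|\ge c\,2^{-j}\gamma_j/\omega\ge cX^{-2\epsilon}.$$
Lemma 6.1 gives (6.8), because $2\epsilon(1+d/2)=1/2$.

By (6.7), (6.8) and $\gamma_0X\le4$, both functions in (6.5) have norm at most $C\gamma_0^{-2}X^{-3/2}$ on $|z|=R$. By Cauchy's formula, their $k$th coefficients have norm at most
$$CR^k\gamma_0^{-2}\int_0^\pi X^{-3/2}\,d\omega\le CR^k/\gamma_0 .$$
Summing over $k$ gives $\Gamma\le C/\gamma_0^2\le C/\bar a$. ■

**Corollary 6.1**

For the Poisson matrices (2.1), consider accelerated families of stationary $m$-step methods that have a pointwise stable implementation.

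(i) If $d\le3$, the least possible $m$ is $2$.

(ii) If $d\ge4$, every such family has $m\ge c\log\log\kappa$ for all large $N$, and some such family has $m\le C\log\log\kappa$.

**Proof**

Part (i) follows from Theorem 4.1, since one-step methods are not accelerated. For (ii), suppose $\Gamma\le K\kappa$. Theorem 5.1 gives $23^{-2m}\log\kappa\le50\log(Km/c)$, with $c$ as in (5.2), and the lower bound follows. For the upper bound, apply Theorem 6.1 with $\bar a=4/(dN^2)$. ■
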